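# The Rate of Convergence in Rockafellar's Integration Formula

Claude

*Autonomous unpublished manuscript*

We find the best possible estimate for the error of Rockafellar's formula with $n$ links, between two points of subdifferentiability of a proper lower semicontinuous convex function on a Banach space. It leads to a stability version of the Moreau-Rockafellar theorem under the inclusion $\partial g\subset\partial_\varepsilon h$, which is exact for small $\varepsilon$. For a fixed function that is Lipschitz on a bounded domain, the error lies asymptotically between $d^2/(2n\log n)$ and $d^2/(2n)$, where $d$ is an intrinsic pseudometric on the graph of the subdifferential. On the line, $n$ times the error always tends to $d^2/2$. In the plane the order $1/(n\log n)$ occurs, and $n$ times the error need not converge.

*Keywords:* Convex function, epsilon subdifferential, integrability, Fitzpatrick function, renewal function.

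*2020 Mathematics Subject Classification:* 52A41, 49J53, 47H05, 41A44.

## 1. Introduction

Rockafellar's formula recovers a convex function from its subdifferential as a supremum over finite chains. We ask how much is lost when the number of links is prescribed.

Let $X\ne\{0\}$ be a real Banach space and $g:X\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous convex function. For $z=(y,q)$ and $z'=(y',q')$ in $G:=\operatorname{gph}\partial g$ put
$$D(z,z'):=g(y')-g(y)-\langle q,y'-y\rangle,\qquad M(z,z'):=\langle q'-q,y'-y\rangle=D(z,z')+D(z',z).$$
A *chain with $n$ links* from $a=(\bar x,\bar p)$ to $b=(x,p)$ is a sequence $z_i=(x_i,q_i)\in G$ with $z_0=a$ and $z_n=b$. Its *error* is $\sum_i D(z_{i-1},z_i)$. The infimum of these errors is
$$E_n(a,b)=g(x)-g(\bar x)-\sup\sum_{i=1}^n\langle q_{i-1},x_i-x_{i-1}\rangle ,$$
and Rockafellar's formula [10, 11] says that $E_n(a,b)\to0$.

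Konstantinov and Zlateva [6] prove this by building chains with their Epsilon Subdifferential Method. A link costs $O(\varepsilon)$ and the method stops after $O(\varepsilon^{-1/2})$ steps. Their argument therefore gives $E_n=O(1/n)$, with a constant depending on the norms of the data and on an auxiliary growth parameter. This raises two questions. What is the best estimate valid for all functions? And how does $E_n$ behave for a fixed function?

Let $S_j$ be the sum of $j$ independent random variables uniform on $[0,1]$, with $S_0=0$. For $\gamma>0$ set
$$U_\gamma(s):=\sum_{j\ge0}\gamma^j\,\mathbb P(S_j\le s),\qquad U:=U_1 .$$
For $s\ge0$, $U(s)$ is the expected number of uniform summands needed to exceed $s$. For example, $U(1)=e$ and $U(2)=e^2-e$.

**Theorem 1.1.** *Let $a,b\in G$, $D=D(a,b)$, $M=M(a,b)$ and $n\ge2$. Then for all $\gamma>0$*
$$E_n(a,b)\le\Big(1-\frac1\gamma\Big)D+\frac{M}{\gamma\,U_\gamma(n-1)}.\tag{1}$$
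*In particular,*
$$E_n(a,b)\le\frac{M}{U(n-1)},\qquad\text{and, if }D>0,\qquad E_n(a,b)\le\frac{D}{n-1}\log\Big(1+\frac MD\Big).\tag{2}$$
*For every $X$, every $n\ge2$ and all numbers $0<D<M$, there are $g,a,b$ with these values of $D$ and $M$ for which (1) is an equality for some $\gamma$. The constant $1/U(n-1)$ in (2) is also attained.*

The same method measures the stability of the Moreau-Rockafellar Theorem.

**Theorem 1.2.** *Let $g,h$ be proper lower semicontinuous convex functions on $X$ with $\partial g\subset\partial_\varepsilon h$ for some $\varepsilon>0$. Let $\bar p\in\partial g(\bar x)$, $p\in\partial g(x)$ and $M=\langle p-\bar p,x-\bar x\rangle$. Then*
$$|(g-h)(x)-(g-h)(\bar x)|\le\omega(\varepsilon,M):=\inf_{s\ge0}\Big\{(s+1)\varepsilon+\frac M{U(s)}\Big\}\le\sqrt{2M\varepsilon}+\varepsilon .\tag{3}$$
*For every $X$ and all $0<\varepsilon\le M/5$, the number $\omega(\varepsilon,M)$ cannot be replaced by a smaller one.*

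For the second question we introduce a pseudometric on $G$:
$$d(a,b):=\inf\sum_i\sqrt{M(z_{i-1},z_i)},$$
where the infimum is over all finite chains from $a$ to $b$.

**Theorem 1.3.** *Let $a,b\in G$, $E_n=E_n(a,b)$ and $d=d(a,b)$.*

(i) *Always $\limsup nE_n\le d^2/2$.*

(ii) *$nE_n\to d^2/2$ if $\dim X=1$. The same holds if $g\in C^2(X)$, $g''$ is uniformly continuous, and $g''(y)[v,v]\ge c\|v\|^2$ for some $c>0$ and all $y,v$.*

(iii) *If $\operatorname{dom}g$ is bounded and $g$ is Lipschitz on it, then $\liminf\,(n\log n)E_n\ge d^2/2$.*

The logarithm in (iii) is necessary, and the first case of (ii) does not extend to dimension two.

**Theorem 1.4.** *Each of the following occurs for some function $g$, which is a $C^1$ convex function on $\mathbb R^2$ plus the indicator of a closed disc, and some $a,b\in G$ with $d(a,b)>0$:*

(a) *$\dfrac{c}{n\log n}\le E_n(a,b)\le\dfrac C{n\log n}$ for some $c,C>0$ and all $n\ge2$;*

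(b) *$0=\liminf nE_n(a,b)<\limsup nE_n(a,b)$.*

We now place these results among earlier ones. Integrability of the subdifferential is due to Moreau [7] in Hilbert space and to Rockafellar [10, 11] in Banach space. The reduction to one dimension used below follows the idea of Rockafellar [10], Taylor [13] and Thibault [14]. With equally spaced points it gives $E_n\le M/n$.

In terms of the Fitzpatrick functions of order $n$ of Bartz et al. [1], $E_n(a,b)=g(x)+g^*(\bar p)-F_{\partial g,n}(x,\bar p)$. For quadratic functions this equals $M/(2n)$, see [1, 16]. Lower bounds for $F_{\partial g,n}$ by proximal steps in Hilbert space are given in [2]. Stability of integration under other perturbations is studied in [15], where a ball is added to the subdifferential, and in [4], where slopes are compared.

On the line, the first bound in (2) is equivalent by the minimax theorem to the solution of Diamond's inspection game [5]. So the numbers $1/U(n-1)$ are not new, and we borrow his idea of randomizing over a one-parameter family of schedules. The smooth case of Theorem 1.3(ii) is essentially the law of thermodynamic length [8, 12], and the one-dimensional case is a one-sided analogue of a quantization theorem [3]. We prove both for completeness. To our knowledge, the exact estimate (1) in terms of both $D$ and $M$, Theorem 1.2, Theorem 1.3(i) and (iii) for nonsmooth functions, and Theorem 1.4 are new.

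Section 2 contains the reduction to the line. Section 3 studies random chains and the functions that are extremal for them. The theorems are proved in Sections 4–6.

## 2. Preliminaries and notations

Recall that $q\in\partial_\varepsilon h(y)$ means that $h(y)$ is finite and $h(y')\ge h(y)+\langle q,y'-y\rangle-\varepsilon$ for all $y'$. We write $\iota_B$ for the indicator of a set $B$. We use Ekeland's variational principle and the subdifferential sum rule with a continuous summand, see [9].

Repeating points and concatenating chains shows that $E_n$ is nonincreasing in $n$ and that
$$E_{n+m}(z,z'')\le E_n(z,z')+E_m(z',z'').$$

The series defining $u=U_\gamma$ converges locally uniformly in $(\gamma,s)$, because $\mathbb P(S_j\le s)\le s^j/j!$ for $s\ge0$. The function $u$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and $u(0)=1$. Conditioning on the first summand gives
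$$u(s)=1+\gamma\int_{s-1}^su\quad(s\ge0),\qquad u'(s)=\gamma\big(u(s)-u(s-1)\big)\quad(s>0,\ s\ne1).\tag{4}$$
The first sum $S_j$ exceeding $s\ge0$ lies in $(s,s+1]$, so Wald's identity gives
$$2s\le U(s)\le2s+2.\tag{5}$$

Fix $a=(\bar x,\bar p)$ and $b=(x,p)$ in $G$, and let $v=x-\bar x$. We assume $v\neq0$, since otherwise $D$, $M$, $E_n$ and $d$ all vanish. The convex function
$$\psi(t):=g(\bar x+tv)-g(\bar x)-t\langle\bar p,v\rangle,\qquad t\in\mathbb R,$$
satisfies $0\in\partial\psi(0)$, $M\in\partial\psi(1)$ and $\psi(1)=D$. Define a measure $\mu$ on $[0,1]$ by $\mu[0,t]=\psi'_+(t)$ for $t<1$ and $\mu[0,1]=M$. Then
$$\psi(t)=\int_{[0,t]}(t-\tau)\,d\mu(\tau)\quad(0\le t\le1),\qquad D=\int(1-t)\,d\mu .$$
Let $\Gamma:=\operatorname{gph}\partial\psi\cap([0,1]\times[0,M])$. This set contains the points $(t,\mu[0,t))$ and $(t,\mu[0,t])$ for all $t\in[0,1]$.

**Lemma 2.1.** *To each $\zeta\in\Gamma$ one can assign a sequence $z_k(\zeta)\in G$, with $z_k(0,0)=a$ and $z_k(1,M)=b$, so that for all $\zeta=(t,\sigma)$ and $\zeta'=(t',\sigma')$ in $\Gamma$*
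$$D(z_k(\zeta),z_k(\zeta'))\to\psi(t')-\psi(t)-\sigma(t'-t).$$
*Consequently, $M(z_k(\zeta),z_k(\zeta'))\to(\sigma'-\sigma)(t'-t)$.*

**Proof.** Let $\zeta=(t,\sigma)$ differ from the two end points. Put $y=\bar x+tv$ and $L=\bar x+\mathbb Rv$, and choose $\ell\in X^*$ with $\langle\ell,v\rangle=\sigma+\langle\bar p,v\rangle$. The function $f=g-\ell$ attains its minimum over $L$ at $y$, and it is bounded below on the closed unit ball $B$ centred at $y$. Set
$$f_k:=f+k\operatorname{dist}(\cdot,L),\qquad\varepsilon_k:=f(y)-\inf_Bf_k\ge0 .$$
If $w_k\in B$ and $f_k(w_k)\le\inf_Bf_k+1/k$, then $\operatorname{dist}(w_k,L)\to0$. Hence every subsequence of $(w_k)$ has a cluster point in $L$, and lower semicontinuity gives $\liminf f(w_k)\ge f(y)$. Thus $\varepsilon_k\to0$.

Let $\eta_k=(\varepsilon_k+1/k)^{1/2}$. By Ekeland's principle there is $y_k\in B$ with $\|y_k-y\|\le\eta_k$ and $f_k(y_k)\le f(y)$ which minimizes $f_k+\eta_k\|\cdot-y_k\|$ over $B$. Lower semicontinuity then gives
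$$y_k\to y,\qquad g(y_k)\to g(y),\qquad k\operatorname{dist}(y_k,L)\to0.\tag{6}$$
For large $k$ the point $y_k$ is interior to $B$, and the sum rule provides
$$q_k=\ell+\xi_k+\xi_k^0\in\partial g(y_k),\qquad\|\xi_k\|\le k,\quad\langle\xi_k,v\rangle=0,\quad\|\xi_k^0\|\to0.\tag{7}$$
Put $z_k(\zeta)=(y_k,q_k)$. The constant sequences $a$ and $b$ also satisfy (6) and (7), with $\ell=\bar p$ and $\ell=p$ respectively, and $\xi_k=\xi_k^0=0$.

If $y_k'$ is the sequence belonging to $\zeta'$, then
$$|\langle\xi_k,y_k'-y_k\rangle|\le k\operatorname{dist}(y_k',L)+k\operatorname{dist}(y_k,L)\to0 .$$
So $D(z_k(\zeta),z_k(\zeta'))\to g(y')-g(y)-\langle\ell,y'-y\rangle$, which is the required limit. □

We record two consequences. For a finite set $T\subset[0,1)$ define
$$w_T(t):=\min\{t'\in T\cup\{1\}:t'\ge t\}-t .$$
Consider the chain in $\Gamma$ from $(0,0)$ to $(1,M)$ through the points $(t,\mu[0,t])$, $t\in T$, in increasing order. Its error for $\psi$ is $\int w_T\,d\mu$. Therefore
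$$E_{|T|+1}(a,b)\le\int w_T\,d\mu .\tag{8}$$

Next let $t_i=i/m$ and $I_i=(t_{i-1},t_i]\cap(0,1)$. The chain from $(0,0)$ to $(1,M)$ through $(t_i,\mu[0,t_i])$, $0\le i<m$, and $(1,\mu[0,1))$ gives
$$d(a,b)\le\sum_{i=1}^m\sqrt{\mu(I_i)/m}.\tag{9}$$

## 3. Properties of the random chains

In this section $\gamma>0$ is fixed and $u=U_\gamma$. For $s\ge0$ and $\theta\in[0,1)$ let
$$T_\theta:=\Big\{1-\frac{u(\tau)}{u(s)}:\ \tau\in(\theta+\mathbb Z)\cap[0,s)\Big\}.$$
The mean of $|T_\theta|$ over $\theta$ is $s$. If $s$ is an integer, then $|T_\theta|=s$ for every $\theta$.

**Lemma 3.1.** *We have*
$$\int_0^1\!\!\int w_{T_\theta}\,d\mu\,d\theta\le\Big(1-\frac1\gamma\Big)D+\frac M{\gamma u(s)},$$
*with equality if $\mu$ is concentrated on $[0,1-1/u(s)]$.*

**Proof.** Let $1-t=u(\tau)/u(s)$ with $0\le\tau\le s$. For almost every $\theta$,
$$w_{T_\theta}(t)=\frac{u(\tau)-u(\tau')}{u(s)},$$
where $\tau'$ is the element of $\theta+\mathbb Z$ in $(\tau-1,\tau]$. This includes the case $\tau'<0$, in which the next point is $1$. Since $\tau'$ is uniformly distributed, (4) gives
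$$\int_0^1w_{T_\theta}(t)\,d\theta=\frac{u(\tau)-(u(\tau)-1)/\gamma}{u(s)}=\Big(1-\frac1\gamma\Big)(1-t)+\frac1{\gamma u(s)}.$$
If instead $1-t<1/u(s)$, then $w_{T_\theta}(t)=1-t$, which is less than the last expression. It remains to integrate against $\mu$. □

We now construct functions for which these chains are optimal. For $s\ge0$ define a nonincreasing function $\sigma_s$ on $[0,\infty)$ by
$$\sigma_s=u(s)\ \text{ on }[0,1],\qquad\sigma_s(u(\tau))=u(s-\tau)\ \text{ for }0\le\tau\le s,\qquad\sigma_s=0\ \text{ on }(u(s),\infty).$$
Define a lower semicontinuous convex function on $\mathbb R$ by
$$g_s(-r):=-\int_0^r\sigma_s\quad(r\ge0),\qquad g_s:=+\infty\ \text{ on }(0,\infty).$$
The points $a=(-u(s),0)$ and $b=(0,u(s))$ belong to $\operatorname{gph}\partial g_s$, with $M=u(s)^2$ and $D=\int_0^{u(s)}\sigma_s$.

**Lemma 3.2.** *Let $s\ge1$, and put*
$$\lambda:=u(s)-u(s-1),\qquad\Delta:=(g_s-g_{s-1})(0)-(g_s-g_{s-1})(-u(s)).$$
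*Then, for $g=g_s$ and the above $a,b$:*

(i) *$\partial g_s\subset\partial_\lambda g_{s-1}$;*

(ii) *$E_n(a,b)\ge\Delta-(n-1)\lambda$ for all $n\ge1$;*

(iii) *$\Delta-s\lambda=(1-1/\gamma)D+M/(\gamma u(s))$.*

**Proof.** For $q\in\partial g_s(-r)$ and $r'\ge0$ put
$$\beta(r,q,r'):=q(r-r')-g_{s-1}(-r')+g_{s-1}(-r)=\int_{r'}^r(q-\sigma_{s-1}).$$
Statement (i) says that $\beta\le\lambda$. Since $\sigma_{s-1}\le\sigma_s\le q$ on $(r,\infty)$,
$$\beta(r,q,r')\le\Lambda(r,q):=\int_0^r(q-\sigma_{s-1})^+ .$$
The function $\Lambda$ is continuous and nondecreasing in each variable, and it vanishes if $r=0$ or $q=0$. Every other point of the graph satisfies $r\le u(\tau)$ and $q\le u(s-\tau)$ for some $\tau\in[0,s]$. So it suffices to show that $\Phi(\tau):=\Lambda(u(\tau),u(s-\tau))$ equals $\lambda$.

If $\tau<1$, then $\sigma_{s-1}<u(s-\tau)$ everywhere and $u(\tau-1)=0$. If $\tau\ge1$, then $\sigma_{s-1}(u(\tau-1))=u(s-\tau)$. In both cases
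$$\Phi(\tau)=\int_{u(\tau-1)}^{u(\tau)}\big(u(s-\tau)-\sigma_{s-1}\big)=\beta\big(u(\tau),u(s-\tau),u(\tau-1)\big).\tag{10}$$
The lower limit contributes nothing on differentiation, because either it is constant or the integrand vanishes there. Hence, except at finitely many $\tau$,
$$\Phi'(\tau)=u'(\tau)\big(u(s-\tau)-u(s-\tau-1)\big)-u'(s-\tau)\big(u(\tau)-u(\tau-1)\big),$$
which is zero by (4). As $\Phi$ is continuous and $\Phi(0)=\lambda$, (i) follows.

The error of any chain from $a$ to $b$ equals $\Delta$ minus the sum of the values of $\beta$ on its links. On the first link $q=0$ and $r=u(s)$, so $\beta\le0$, with equality if $r'\ge u(s-1)$. This and (i) give (ii).

The integral $\int w_{T_\theta}\,d\mu$ is the error of the chain through the points $(-u(\tau),u(s-\tau))$, $\tau\in(\theta+\mathbb Z)\cap[0,s)$, taken in decreasing order of $\tau$. Its first link has $\beta=0$, and by (10) all other links have $\beta=\lambda$. Its error is therefore $\Delta-|T_\theta|\lambda$. Since $g_s$ is affine on $[-1,0]$, the measure $\mu$ is concentrated on $[0,1-1/u(s)]$. Averaging over $\theta$ and using the equality case of Lemma 3.1 gives (iii). □

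## 4. Proofs of Theorems 1.1 and 1.2

If $0\ne\ell\in X^*$, then $\partial(g\circ\ell)(y)=\{q\ell:q\in\partial g(\langle\ell,y\rangle)\}$ for a lower semicontinuous convex $g$ on $\mathbb R$. Composition with $\ell$ thus preserves the values of $D$, $M$ and $E_n$, as well as the inclusion $\partial g\subset\partial_\varepsilon h$. So the examples need only be given on $\mathbb R$.

**Proof of Theorem 1.1.** Let $s=n-1$. Inequality (1) follows from (8) and Lemma 3.1, and $\gamma=1$ gives the first bound in (2).

For the second bound let $\kappa>0$ and $\gamma=\kappa/(1-e^{-\kappa})>1$. The function $\tilde u(\tau)=(e^{\kappa\tau}-1)/(\gamma-1)$ solves the integral equation in (4), and $\tilde u<U_\gamma$ on $(-\infty,0]$. At a first positive zero $\tau$ of $U_\gamma-\tilde u$ we would have $\int_{\tau-1}^\tau(U_\gamma-\tilde u)=0$, which is impossible. Hence $U_\gamma>\tilde u$. Since $1-1/\gamma\le\kappa/2$, (1) gives
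$$E_n\le\frac\kappa2\Big(D+\frac M{e^{\kappa s}-1}\Big).$$
Now take $\kappa=s^{-1}\log(1+M/D)$.

By Lemma 3.2(ii) and (iii), the function $g_s$ built from $U_\gamma$ gives equality in (1), for every $\gamma>0$ including $\gamma=1$. For this function
$$\frac DM=\frac1{u(s)^2}\Big(u(s)+\gamma\int_0^su(s-\tau)\big(u(\tau)-u(\tau-1)\big)\,d\tau\Big).$$
The ratio is continuous in $\gamma$ and tends to $1$ as $\gamma\to0$. Splitting $\int\sigma_s$ at $u(s/2)$ shows that $D\le2u(s/2)u(s)$, while (4) gives $u(s)\ge\gamma u(s/2)/2$. So $D/M\le4/\gamma$, and every ratio in $(0,1)$ occurs. Multiplying $g_s$ by a positive constant produces the prescribed $D$ and $M$. □

**Proof of Theorem 1.2.** Along any chain with $n$ links in $G$,
$$h(x)-h(\bar x)\ge\sum_{i=1}^n\langle q_{i-1},x_i-x_{i-1}\rangle-n\varepsilon .$$
Hence $(g-h)(x)-(g-h)(\bar x)\le E_n(a,b)+n\varepsilon$ for every $n$. Take $\gamma=1$ and $n=|T_\theta|+1$, apply (8), and average over $\theta$. Lemma 3.1 gives the bound $(s+1)\varepsilon+M/U(s)$ for every $s\ge0$. Exchanging $a$ and $b$ gives the absolute value. The last inequality in (3) follows from (5) with $s=\sqrt{M/(2\varepsilon)}$.

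Now let $0<\varepsilon\le M/5$ and $\gamma=1$. The function $(U(s)-U(s-1))/U(s)^2$ is continuous on $[1,\infty)$, equals $(e-1)/e^2>1/5$ at $s=1$, and tends to $0$. Choose $s\ge1$ at which it equals $\varepsilon/M$. The problem is homogeneous in $(\varepsilon,M)$, so we may assume $M=U(s)^2$ and $\varepsilon=\lambda$.

Let $y_0=-U(s)$, $\delta>0$ and $J=[y_0-\delta,0]$, and put
$$g:=g_s+\iota_J,\qquad h(y):=g_{s-1}(y)+\frac\varepsilon\delta(y_0-y)^++\iota_J(y).$$
On $[y_0,0]$ we have $\partial g\subset\partial_\varepsilon h$ by Lemma 3.2(i), because $h\ge g_{s-1}$ with equality on that interval. On $[y_0-\delta,y_0)$ we have $h\le\min h+\varepsilon$. There $\partial g=\{0\}$, except at the left end point, where $\partial g=(-\infty,0]$. So the inclusion holds everywhere. By Lemma 3.2(iii),
$$(g-h)(0)-(g-h)(y_0-\delta)=\Delta+\varepsilon=(s+1)\varepsilon+\frac M{U(s)}\ge\omega(\varepsilon,M).$$
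Multiply both functions by $U(s)/(U(s)+\delta)$. The inclusion persists, and the rescaled pair $(y_0-\delta,0)$, $(0,U(s))$ has exactly the prescribed value $M$. Letting $\delta\to0$ completes the proof. □

## 5. Proof of Theorem 1.3

**(i)** Consider $m$ pairs $a_i,b_i\in G$. Let $M_i=M(a_i,b_i)$, $L=\sum\sqrt{M_i}$ and $n>2m$. Put $n_i=2+\lfloor(n-2m)\sqrt{M_i}/L\rfloor$, or $n_i=2$ if $L=0$. By (2) and (5), $E_{n_i}(a_i,b_i)\le M_i/(2(n_i-1))$. Hence
$$\sum_in_i\le n,\qquad\sum_iE_{n_i}(a_i,b_i)\le\frac{L^2}{2(n-2m)}.\tag{11}$$
Apply this to the links of a fixed chain from $a$ to $b$, let $n\to\infty$, and take the infimum over chains.

**(ii)** Only the lower bound is needed. First let $X=\mathbb R$. After an affine change we may assume $g=\psi$, $\bar x=0$ and $x=1$. Let $\rho=\psi''$ be the density of the absolutely continuous part of $\mu$. The step functions equal to $\sqrt{m\mu(I_i)}$ on $I_i$ are bounded in $L^2$ and tend to $\sqrt\rho$ almost everywhere. So (9) gives $d\le\int_0^1\sqrt\rho$.

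Take any chain with $n$ links and let $T=\{x_i\}\cap[0,1)$. Each $t\in(0,1)$ satisfies $x_{i-1}<t\le x_i$ for some $i$, and then $x_i-t\ge w_T(t)$. A link with $x_{i-1}<x_i$ costs at least $\int_{x_{i-1}}^{x_i}(x_i-t)\psi''(t)\,dt$. The error of the chain is therefore at least $\int_0^1w_T\rho$.

Fix $\eta>0$, let $m=\lceil\eta n\rceil$, and add to $T$ the points $j/m$, $0\le j<m$. This does not increase $w_T$, and it divides $[0,1]$ into at most $n+m$ intervals $I$ of length at most $1/m$. For every continuous $\tilde\rho\ge0$,
$$\int_0^1w_T\rho\ \ge\ \frac12\sum_I|I|^2\min_I\tilde\rho-\frac{\|\rho-\tilde\rho\|_1}m\ \ge\ \frac{\big(\sum_I|I|\min_I\sqrt{\tilde\rho}\big)^2}{2(n+m)}-\frac{\|\rho-\tilde\rho\|_1}m .$$
Thus
$$\liminf nE_n\ge\frac{\big(\int_0^1\sqrt{\tilde\rho}\big)^2}{2(1+\eta)}-\frac{\|\rho-\tilde\rho\|_1}\eta .$$
Letting $\tilde\rho\to\rho$ in $L^1$ and then $\eta\to0$ gives $\liminf nE_n\ge d^2/2$.

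In the smooth case fix $\eta\in(0,1)$. There is $r>0$ such that, whenever $\|v\|\le r$ and $0\le t\le1$, the number $g''(y+tv)[v,v]$ lies between $1-\eta$ and $1+\eta$ times $g''(y)[v,v]$. By Taylor's formula, links of length at most $r$ satisfy $D\ge\frac{1-\eta}{2(1+\eta)}M$. Longer links cost at least $cr^2/2$. Since $E_n\to0$, they do not occur in nearly optimal chains for large $n$. The Cauchy-Schwarz inequality then gives $nE_n\ge\frac{1-\eta}{2(1+\eta)}d^2$ for large $n$.

**(iii)** Let $C$ be twice the product of the Lipschitz constant and the diameter of $\operatorname{dom}g$. For any pair $z,z'\in G$, the associated measure gives the open interval $(0,1)$ mass $\psi'_-(1)-\psi'_+(0)\le C$. For $\tau>0$, (9) and the Cauchy-Schwarz inequality give
$$d(z,z')^2\le\sum_{i=1}^m(1-t_i+\tau)\mu(I_i)\cdot\sum_{i=1}^m\frac1{m(1-t_i+\tau)} .$$
The first factor is at most $D(z,z')+C\tau$. Letting $m\to\infty$, we obtain
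$$d(z,z')^2\le\big(D(z,z')+C\tau\big)\log(1+1/\tau).$$
Along a chain with $n$ links, $d(a,b)^2\le n\sum d(z_{i-1},z_i)^2$. The choice $\tau=n^{-2-\eta}$ therefore yields
$$d(a,b)^2\le\big(nE_n+Cn^{-\eta}\big)\log(1+n^{2+\eta}).$$
Let $n\to\infty$ and then $\eta\to0$. □

## 6. Proof of Theorem 1.4

We perturb $Q(y)=|y|^2/2$, $y=(y^1,y^2)$, in thin horizontal bands. Each band contains a zigzag along which the second derivative is a periodically repeated piece of that of the logarithmic barrier. Links of exactly one period are cheap, while the zigzag is long enough to keep $d$ bounded below. Throughout, $N$ is a sufficiently large integer, and $C$ and the constants in $O(\cdot)$ are absolute.

**Step 1: the profile.** On $[0,1)$ let $\rho_0(t)=c_N(1+1/N-t)^{-2}$, where $c_N=(N+1)/N^2$. Then $\rho_0\ge1/(N+1)$ and
$$\int_0^1\rho_0=1,\qquad\int_0^1\sqrt{\rho_0}=\sqrt{c_N}\log(N+1),\qquad\int_0^1(1-t)\rho_0\le c_N\log(N+1).$$
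Mollifying the periodic extension, we get a smooth $1$-periodic function $\rho\ge1/(2N)$ of mean $1$ such that $\alpha:=\int_0^1\sqrt\rho$ satisfies
$$\frac{\log N}{2\sqrt N}\le\alpha\le\frac{2\log N}{\sqrt N},\qquad\int_0^1(1-t)\rho(t)\,dt\le\frac{2\alpha^2}{\log N}.\tag{12}$$
Let $\phi$ and $\vartheta$ be the $1$-periodic functions with $\phi''=\rho-1$, $\vartheta'=\sqrt\rho-\alpha$ and $\phi(0)=\vartheta(0)=0$. Then $|\phi|,|\phi'|,|\vartheta|\le2$.

**Step 2: one band.** Put $H=1/(\alpha N)$, $w=N^{-2}$ and $\delta=N^{-4}$. For $0\le j<N$ let
$$R_j=\Big(\frac jN,\frac{j+1}N\Big)\times(H,4H),\qquad R_j'=\Big[\frac jN+w,\frac{j+1}N-w\Big]\times[2H,3H].$$
Choose smooth functions $0\le\chi_j\le1$ with compact support in $R_j$, equal to $1$ near $R_j'$, and with $|\nabla\chi_j|\le C/w$ and $|\nabla^2\chi_j|\le C/w^2$. With the unit vectors $e_j=(\alpha,(-1)^j\sqrt{1-\alpha^2})$ define
$$P_N(y):=\delta^2\sum_j\chi_j(y)\,\phi\Big(\frac{\langle e_j,y\rangle}\delta\Big),\qquad V_N(y):=\delta\sum_j\chi_j(y)\,\vartheta\Big(\frac{\langle e_j,y\rangle}\delta\Big).$$
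Then $|P_N|+|\nabla P_N|+|V_N|\le CN^{-4}$.

Fix $y\in R_j$ and write $\xi=\xi_1e_j+\xi_2e_j^\perp$. With $\rho$ evaluated at $\langle e_j,y\rangle/\delta$, put
$$\hat\rho:=1-\chi_j+\chi_j\rho,\qquad\|\xi\|_y^2:=\hat\rho\,\xi_1^2+\xi_2^2\ge\frac{|\xi|^2}{2N}.$$
Since $\delta/w=N^{-2}$,
$$\nabla^2(Q+P_N)[\xi,\xi]=\|\xi\|_y^2+O(N^{-2})|\xi|^2\ge\tfrac12\|\xi\|_y^2 .$$
Also $(1-\chi_j)\alpha+\chi_j\sqrt\rho\le\sqrt{\hat\rho}$, because $\alpha\le1$ and the square root is concave. Hence
$$|\langle\nabla(y^1+V_N),\xi\rangle|\le\sqrt{\hat\rho}\,|\xi_1|+|\xi_2|+O(N^{-2})|\xi|\le\tfrac32\|\xi\|_y .$$
Outside the rectangles $P_N$ and $V_N$ vanish locally. So on the whole plane
$$\nabla^2(Q+P_N)[\xi,\xi]\ge\max\Big\{\frac{|\xi|^2}{4N},\ \frac15\langle\nabla(y^1+V_N),\xi\rangle^2\Big\}.\tag{13}$$

**Step 3: the function.** Take $N_1$ large and $N_{k+1}\ge256N_k$. By (12), the corresponding bands $\{H<y^2<4H\}$ are disjoint. Put
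$$f_k:=Q+\sum_{i\le k}P_{N_i},\qquad W_k:=y^1+\sum_{i\le k}V_{N_i}.$$
The functions $f_k$, $\nabla f_k$ and $W_k$ converge uniformly to limits $f$, $\nabla f$ and $W$. By (13), each $f_k$ is convex and satisfies the smoothness assumptions of Theorem 1.3(ii). Hence $f$ is convex and $C^1$.

Let $B$ be the closed disc of radius $2$ centred at the origin, and let $g=f+\iota_B$. With $e=(1,0)$, the points $a=(0,0)$ and $b=(e,e)$ lie in the graphs of $\partial g$ and of all $\partial f_k$.

Integrating (13) along a segment gives
$$\langle\nabla f_k(y')-\nabla f_k(y),y'-y\rangle\ge\tfrac15\big(W_k(y')-W_k(y)\big)^2,$$
and the same holds for $f$ and $W$. Adding normal vectors of $B$ to the gradients cannot decrease $M$ or $D$. Since $W_k(e)-W_k(0)=1$, it follows that
$$d(a,b)^2\ge1/5\qquad\text{for $g$ and for each $f_k$.}\tag{14}$$

**Step 4: cheap chains.** Fix $k$ and let $N=N_k$. In each $R_j'$ take a segment $\Sigma_j$ of direction $e_j$ going from the left side to the right side. Let $\Sigma_0$ start at height $2H$, and let $\Sigma_{j+1}$ start at the height where $\Sigma_j$ ends. This is possible because each segment has length $(1/N-2w)/\alpha\le H$ and the vertical directions alternate.

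Mark the points of $\Sigma_j$ at which $\langle e_j,y\rangle\in\delta\mathbb Z$, and join consecutive marks by links. There are at most $\nu:=NH/\delta=1/(\alpha\delta)$ such links. Along $\Sigma_j$ the second derivative of $f$ is $\rho(\langle e_j,y\rangle/\delta)$. By (12), each link costs
$$\delta^2\int_0^1(1-t)\rho(t)\,dt\le\frac2{\nu^2\log N},$$
so together they cost at most $2/(\nu\log N)$.

There remain $N+1$ gaps. The two adjacent to $a$ and $b$ have length at most $5H$, and the others have length at most $4w$. At their end points $|\nabla f(y)-y|\le C\delta$. Hence the sum of $\sqrt M$ over the gaps is at most $C(H+Nw)\le CN^{-1/2}$. By (11), all gaps can be filled using $\lceil\nu\rceil+2(N+1)$ links in total, at a cost of at most $C/(N\nu)$.

The whole chain has at most $n_k:=\lceil3\nu\rceil$ links. Since $n_k$ is comparable to $N_k^{9/2}/\log N_k$, we get
$$E_{n_k}(a,b)\le\frac C{n_k\log n_k}.\tag{15}$$

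**Step 5: the choice of $N_k$.** For (a) take $N_{k+1}=256N_k$. Then $n_{k+1}/n_k$ is bounded, so (15) and the monotonicity of $E_n$ give the upper bound for all $n\ge2$. The lower bound follows from (14), Theorem 1.3(iii) and monotonicity.

For (b) choose the $N_k$ inductively. Given $N_1,\dots,N_k$, Theorem 1.3(ii) and (14) provide $m_k\ge k$ such that $m_kE_{m_k}(a,b)\ge1/11$ for the function $f_k$. Take $N_{k+1}\ge256N_k$ so large that
$$\sup|\nabla f-\nabla f_k|\le CN_{k+1}^{-4}\le\frac1{200\,m_k^2},$$
whatever the later choices are. For two points of $B$, the values of $D$ for $f$ and for $f_k$ then differ by at most $1/(25m_k^2)$. Normal vectors cannot decrease $D$, so for $g$ we obtain
$$m_kE_{m_k}(a,b)\ge\frac1{11}-\frac1{25}>\frac1{20}.$$
On the other hand, $n_kE_{n_k}(a,b)\to0$ by (15). This proves (b). □
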